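# Fair Consensus and Correlation Clustering with Overlapping Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Consensus clustering and correlation clustering seek a partition that disagrees with the given evidence on few pairs of points. Existing approximation algorithms for their fair versions either require disjoint protected groups or violate the fairness constraints. We remove both restrictions.

Fix the number of groups, let them overlap arbitrarily, and take any fairness rule that depends only on how many points of each kind a cluster contains. We give deterministic polynomial-time algorithms that satisfy the rule exactly, with approximation factors $9/5+\varepsilon$ for fair consensus clustering, $8/3+\varepsilon$ for fair correlation clustering, and $1+\varepsilon$ for closest fair clustering. The first two improve on the best known factors even for two disjoint groups of equal size, which were $2.92$ and about $11/3$.

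Some bound on the number of groups is necessary. With $O(\log n)$ overlapping groups on $n$ points, all three problems are NP-hard to approximate within $n^{1-\varepsilon}$.

## 1 Introduction

When a clustering of people informs decisions about them, each cluster should represent the protected groups adequately. Chierichetti et al. (2017) formalized this by asking every cluster to reproduce the proportions of two colors in the population. A person, however, has several protected attributes at once, and a clustering that is fair for one of them can be very unfair for another (Bera et al., 2019). Applications also differ in what they demand: exact proportions, ranges, minimum head counts, or a prescribed number of clusters.

We study such requirements for objectives that count pairwise disagreements. In *consensus clustering*, the goal is to minimize the total disagreement with several input clusterings. In *correlation clustering*, each pair is labeled similar or dissimilar, and the goal is to contradict as few labels as possible. Both problems are APX-hard (Bonizzoni et al., 2008; Charikar et al., 2005). Without constraints, the best known factors are $1.21$ (Azgor et al., 2026) and slightly below $4/3$ (Azizeddin and Kipouridis, 2026), respectively.

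Fair correlation clustering was introduced by Ahmadian et al. (2020) and Ahmadi et al. (2020). Chakraborty et al. (2025a) introduced fair consensus clustering, together with its one-input case, *closest fair clustering*. For two groups they solved the latter exactly at ratio $1:1$, and within factors $17$ and $33$ at integral and fractional ratios. They also showed that a factor $\gamma$ for closest fair clustering gives $\gamma+2$ for consensus. They asked for better factors, a tighter reduction, and algorithms for non-binary and overlapping groups.

Later work obtained $O(g^{3.81})$ for all three problems with $g$ disjoint groups (Chakraborty et al., 2025b) and improved the reduction to $\gamma+1.92$ (Chakraborty et al., 2026). For correlation clustering, these papers compute a $\rho$-approximate unconstrained solution and then make it fair. The resulting guarantee is $\gamma\rho+\gamma+\rho$, which is $3$ even if both stages are solved exactly.

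For overlapping groups, Ahmadian and Negahbani (2023) approximate correlation clustering under upper bounds on each group's share. Their clusters may exceed these bounds by a factor $1+\varepsilon$, and singleton clusters are exempt. They suspected that a small factor requires such violations. We know of no earlier nontrivial guarantee for any of the three problems with overlapping groups and no violation.

### 1.1 Our Contribution

Two points have the same *type* if they belong to the same groups. A *fairness rule* is an arbitrary list of the type counts that a cluster may have, together with a list of the permitted numbers of clusters. The rule is part of the input. Our algorithms report correctly when no clustering satisfies it.

**Fair Consensus Clustering.** Our first main result gives a factor below $2$ under every rule.

**Theorem 1.** *Fix $g$ and $\varepsilon>0$. For $g$ possibly overlapping groups and any fairness rule, fair consensus clustering has a deterministic polynomial-time $(9/5+\varepsilon)$-approximation.*

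**Fair Correlation Clustering.** Our second main result goes below the factor $3$ of the two-stage approach.

**Theorem 2.** *Fix $g$ and $\varepsilon>0$. For $g$ possibly overlapping groups and any fairness rule, fair correlation clustering has a deterministic polynomial-time $(8/3+\varepsilon)$-approximation.*

Even with no groups, this covers equal-size clusters, lower bounds on cluster sizes, and exactly $k$ clusters with $k$ in the input. For an upper bound on size alone, the better factor $1.7537+\varepsilon$ is known (Ma et al., 2026).

**Closest Fair Clustering.** The tool behind both theorems loses almost nothing when there is one input clustering.

**Theorem 3.** *Fix $g$ and $\varepsilon>0$. For $g$ possibly overlapping groups and any fairness rule, closest fair clustering has a deterministic polynomial-time $(1+\varepsilon)$-approximation.*

The exact problem is NP-hard already for two groups (Chakraborty et al., 2025a). That paper's reduction for the $\ell$-mean consensus objective uses only the triangle inequality. Hence Theorem 3 also gives a factor $3+\varepsilon$ for every $\ell\ge1$ and every rule.

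**Hardness for Many Groups.** With $O(\log n)$ disjoint groups, the results cited above give a polylogarithmic factor. Overlap makes this impossible.

**Theorem 4.** *For every $\varepsilon\in(0,1)$, closest fair clustering under the proportional rule with $O(\log n)$ overlapping groups is NP-hard to approximate within $n^{1-\varepsilon}$. Under the Exponential Time Hypothesis (ETH), no polynomial-time algorithm achieves this factor even with $O(\log\log n)$ groups. For this rule, a factor $n$ is achievable with any number of groups.*

The lower bounds extend to the other two problems, which contain closest fair clustering as a special case.

| Problem | Known: two equal groups | Known: $g$ disjoint groups | New: fixed $g$, overlap, any rule |
|---|---|---|---|
| Fair consensus | $2.92$ | $O(g^{3.81})$ | $9/5+\varepsilon$ |
| Fair correlation | $\approx 11/3$ | $O(g^{3.81})$ | $8/3+\varepsilon$ |
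| Closest fair | exact | $O(g^{3.81})$ | $1+\varepsilon$ |

*Table 1: Approximation factors. The known results are for the proportional rule.*

## 2 Preliminaries

**Notation.** Let $V$ be a set of $n$ points with groups $V_1,\dots,V_g\subseteq V$, and let $d\le2^g$ be the number of types. The *composition* $\chi(X)\in\mathbb Z_{\ge0}^d$ counts the points of each type in $X\subseteq V$. Vectors are compared coordinatewise, and $|z|$ is the sum of the coordinates of $z$. Sums indexed by $uv$ range over unordered pairs of distinct points.

**Fair clustering.** A *fairness rule* consists of a set $\mathcal Z$ of nonzero vectors $z\le\chi(V)$ and a set $\mathcal N\subseteq\{1,\dots,n\}$. A clustering $\mathcal F$, that is, a partition of $V$, is *fair* if $|\mathcal F|\in\mathcal N$ and $\chi(F)\in\mathcal Z$ for all $F\in\mathcal F$. For fixed $g$, a polynomial-time membership test suffices to list $\mathcal Z$. The *proportional rule* requires $|F\cap V_i|/|F|=|V_i|/n$ for all $F$ and $i$, and permits any number of clusters.

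**Objectives.** A *similarity matrix* is a symmetric matrix in $[0,1]^{V\times V}$ with unit diagonal. Such a matrix $y$ is *metric* if $y_{uv}+y_{vw}-1\le y_{uw}$ for all $u,v,w$. We identify a clustering with the metric $0/1$ matrix that indicates which pairs are together, and put $\operatorname{dist}(\mathcal D,\mathcal F)=\sum_{uv}|\mathcal D_{uv}-\mathcal F_{uv}|$.

An instance specifies a rational similarity matrix $A$. For a similarity matrix $y$, let
$$\lambda_{uv}=A_{uv}(1-y_{uv})+(1-A_{uv})y_{uv},\qquad \operatorname{cost}(y)=\sum_{uv}\lambda_{uv}.$$
Each of our problems asks for a fair clustering of minimum cost, which we denote by $\mathrm{OPT}$.

- In *fair consensus clustering*, $A$ is the average of given clusterings $\mathcal D_1,\dots,\mathcal D_m$, so $\operatorname{cost}(\mathcal F)=\frac1m\sum_i\operatorname{dist}(\mathcal D_i,\mathcal F)$.
- *Closest fair clustering* is the case $m=1$.
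- In *fair correlation clustering*, $A$ is any $0/1$ similarity matrix.

Dropping subscripts, every pair satisfies
$$\lambda\ge\max(A,y)\,\bigl(1-\min(A,y)\bigr)\qquad\text{and}\qquad\lambda\ge A(1-A).\tag{1}$$

**One-sided errors.** For a clustering $\mathcal D$, define
$$\operatorname{loss}(\mathcal D,y)=\sum_{uv:\,\mathcal D_{uv}=0}A_{uv}y_{uv},\qquad \operatorname{neg}(\mathcal D)=\sum_{uv:\,\mathcal D_{uv}=1}(1-A_{uv}).$$
For every clustering $\mathcal F$,
$$\operatorname{dist}(\mathcal D,\mathcal F)\le\operatorname{neg}(\mathcal D)+\operatorname{loss}(\mathcal D,\mathcal F)+\operatorname{cost}(\mathcal F),\tag{2}$$
because each pair on which they disagree contributes $A_{uv}+(1-A_{uv})$ to the right side.

## 3 Technical Overview

**Repairing a clustering.** Our basic tool turns any clustering $\mathcal D$ into a fair one, with a guarantee that treats the two kinds of mistakes in $\mathcal D$ differently.

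**Theorem 5 (Repair).** *Fix $g$ and $\delta>0$. Given $A$, a clustering $\mathcal D$ and a fairness rule, a deterministic polynomial-time algorithm either reports correctly that no fair clustering exists, or returns a fair $\mathcal F$ such that every fair $\mathcal F^*$ satisfies*
$$\operatorname{cost}(\mathcal F)\le\operatorname{cost}(\mathcal F^*)+2\operatorname{loss}(\mathcal D,\mathcal F^*)+\delta\operatorname{dist}(\mathcal D,\mathcal F^*).$$

A rule may change abruptly with the composition, so we never round the compositions of output clusters. We round only their intersections with the clusters of $\mathcal D$.

An intersection that is small relative to one of its two clusters can be ignored. One that nearly fills both can be found by sorting. Any other intersection $X$ accounts for $\Omega(|X|^2)$ disagreements, which pay for rounding its composition to one of constantly many shapes at its scale. Such intersections link only clusters of comparable size. A dynamic program can therefore sweep through the sizes while remembering constantly many counters.

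**Finding what to repair.** Under Theorem 5, a pair that $\mathcal D$ wrongly joins costs only $\delta$. The main task is thus to keep together the similar pairs that an optimum $\mathcal F^*$ keeps together. We solve this task for a fractional guess $y$ of $\mathcal F^*$. Up to small errors, we obtain $\operatorname{loss}(\mathcal D,y)\le\theta\operatorname{cost}(y)$, with $\theta=2/5$ for consensus and $\theta=5/6$ for correlation clustering.

Either $\mathcal D$ also works for $\mathcal F^*$, or its failure gives a linear inequality that separates $y$ from $\mathcal F^*$. The ellipsoid method then produces a polynomial list containing a clustering that works. Repairing every clustering in the list gives the factor $1+2\theta+\varepsilon$.

**Hardness.** Overlapping groups can check the bits of a label. This lets $O(\log n)$ groups force the smallest fair clusters to encode triples of a three-dimensional matching instance. Padding makes every larger fair cluster very expensive.

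**Earlier ideas that we use.** Treating nearly correct clusters separately from those that can absorb additive error follows Karpinski and Schudy (2009) and Cohen-Addad et al. (2023). The sweep over sizes resembles the scheduling scheme of Hochbaum and Shmoys (1988). Our use of the ellipsoid method is the round-or-cut technique of Carr et al. (2000).

Pivoting, its analysis by triangles, and its combination with an input clustering come from Ailon et al. (2008). We use rounding functions as in Chawla et al. (2015), a shared threshold as in Călinescu et al. (2001), and a variance inequality as in Cao et al. (2024) and García-Soriano and Schohn (2026). The real and spare copies in our reduction come from the 4-Partition reduction of Garey and Johnson (1979).

## 4 Conclusion

For a fixed number of groups, all three problems have small approximation factors under any fairness rule and any pattern of overlap. With logarithmically many overlapping groups, they are essentially inapproximable.

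Our running times have large exponents depending on $g$ and $\varepsilon$, so faster algorithms would be valuable. We do not know whether $9/5$ and $8/3$ are optimal, although APX-hardness excludes approximation schemes unless $\mathrm P=\mathrm{NP}$. We also leave open whether the factor $9/5$ extends to the $\ell$-mean objective for $\ell>1$.

## References

- S. Ahmadi, S. Galhotra, B. Saha, R. Schwartz (2020). Fair correlation clustering. arXiv:2002.03508.
- S. Ahmadian, A. Epasto, R. Kumar, M. Mahdian (2020). Fair correlation clustering. AISTATS.
- S. Ahmadian, M. Negahbani (2023). Improved approximation for fair correlation clustering. AISTATS.
- N. Ailon, M. Charikar, A. Newman (2008). Aggregating inconsistent information: ranking and clustering. J. ACM.
- N. Alon, A. Naor (2006). Approximating the cut-norm via Grothendieck's inequality. SIAM J. Comput.
- S. R. Azgor, D. Chakraborty, K. Chatterjee, D. Das (2026). Consensus clustering: online and fully dynamic. arXiv:2612.11343.
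- S. Azizeddin, E. Kipouridis (2026). Correlation clustering beyond the integrality gap of the cluster LP. arXiv:2612.40007.
- S. Bera, D. Chakrabarty, N. Flores, M. Negahbani (2019). Fair algorithms for clustering. NeurIPS.
- P. Bonizzoni, G. Della Vedova, R. Dondi, T. Jiang (2008). On the approximation of correlation clustering and consensus clustering. JCSS.
- G. Călinescu, H. Karloff, Y. Rabani (2001). Approximation algorithms for the 0-extension problem. SODA.
- N. Cao, V. Cohen-Addad, E. Lee, S. Li, A. Newman, L. Vogl (2024). Understanding the cluster linear program for correlation clustering. STOC.
- R. Carr, L. Fleischer, V. Leung, C. Phillips (2000). Strengthening integrality gaps for capacitated network design and covering problems. SODA.
- D. Chakraborty, K. Chatterjee, D. Das, T. L. Nguyen, R. Nobahari (2025a). Towards fair representation: clustering and consensus. COLT.
- D. Chakraborty, K. Chatterjee, D. Das, T. L. Nguyen (2025b). Generalizing fair clustering to multiple groups: algorithms and applications. arXiv:2511.11539.
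- D. Chakraborty, K. Chatterjee, D. Das, T. L. Nguyen (2026). A generic framework for fair consensus clustering in streams. arXiv:2602.11500.
- M. Charikar, V. Guruswami, A. Wirth (2005). Clustering with qualitative information. JCSS.
- S. Chawla, K. Makarychev, T. Schramm, G. Yaroslavtsev (2015). Near optimal LP rounding algorithm for correlation clustering on complete and complete $k$-partite graphs. STOC.
- F. Chierichetti, R. Kumar, S. Lattanzi, S. Vassilvitskii (2017). Fair clustering through fairlets. NeurIPS.
- V. Cohen-Addad, E. Lee, S. Li, A. Newman (2023). Handling correlated rounding error via preclustering: a 1.73-approximation for correlation clustering. FOCS.
- A. Frieze, R. Kannan (1999). Quick approximation to matrices and applications. Combinatorica.
- D. García-Soriano, A. Schohn (2026). Approximate dual separation for the cluster LP: a 1.387-approximation for correlation clustering. arXiv:2607.27829.
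- M. Garey, D. Johnson (1979). *Computers and Intractability.* Freeman.
- M. Grötschel, L. Lovász, A. Schrijver (1988). *Geometric Algorithms and Combinatorial Optimization.* Springer.
- D. Hochbaum, D. Shmoys (1988). A polynomial approximation scheme for scheduling on uniform processors: using the dual approximation approach. SIAM J. Comput.
- M. Karpinski, W. Schudy (2009). Linear time approximation schemes for the Gale–Berlekamp game and related minimization problems. STOC.
- C. Ma, G. Chen, Y. Chen, G. Lin, J. Ma, L. Wang (2026). Improved approximation algorithms for capacitated cluster editing. arXiv:2611.05916.

---

**Organization of Appendix.** Appendix A proves Theorems 5 and 3. Appendix B derives Theorems 1 and 2 from two covering lemmas, which are proved in Appendix C. Appendix D proves Theorem 4.

## A Repairing a Clustering under an Arbitrary Rule

Choose $\eta\le\min(1/2,\delta/12)$ with $1/\eta$ a positive integer. Write $A(X)=\sum_{uv\subseteq X}A_{uv}$. Every clustering $\mathcal F$ satisfies
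$$\operatorname{cost}(\mathcal F)=A(V)+\sum_{F\in\mathcal F}\left[\binom{|F|}2-2A(F)\right].\tag{3}$$

### A.1 Details of the Algorithm

**Plans.** A *plan* consists of:

- *containers* $z_1,\dots,z_k\in\mathcal Z$, with $k\in\mathcal N$ and $\sum_jz_j=\chi(V)$;
- disjoint subsets of $V$, called *pieces*, each assigned to a container, such that the compositions of the pieces in container $j$ sum to at most $z_j$.

Its *value* is
$$A(V)+\sum_j\binom{|z_j|}2-2\sum_{\text{pieces }X}A(X).$$

**Lemma 6.** *Every plan can be completed in polynomial time to a fair clustering whose cost is at most the plan's value.*

*Proof.* For each type, the number of points outside all pieces equals the total unused room for that type in the containers. Fill this room arbitrarily. The resulting clusters have compositions $z_1,\dots,z_k$, so the clustering is fair. The cost bound follows from (3) and $A\ge0$. ∎

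**Shapes.** A *shape* is a vector $2^jb$, where $j\ge0$ is an integer, $b\in\mathbb Z_{\ge0}^d$, and $1\le|b|\le2d/\eta^2$. Let $W_s$ be the set of shapes $x$ with $\eta s/2\le|x|\le s$. Each $b$ contributes at most $2+\log_2(1/\eta)$ shapes to $W_s$, so $|W_s|$ is bounded by a constant. An *$s$-list* is a list of at most $1/\eta$ shapes from $W_s$. It may be empty or contain repetitions.

**Lemma 7.** *For every nonzero $x\in\mathbb Z_{\ge0}^d$ there is a shape $x'\le x$ with $|x'|\ge(1-\eta^2)|x|$.*

*Proof.* Let $h$ be the largest power of two not exceeding $\max(1,\eta^2|x|/d)$. Round every coordinate down to a multiple of $h$. Nothing is lost if $h=1$, and otherwise at most $dh\le\eta^2|x|$ is lost. The result is a shape because $|x|/h<2d/\eta^2$. ∎

**Choosing pieces.** We use the weak regularity lemma of Frieze and Kannan (1999), made deterministic by Alon and Naor (2006), in the following form. Fix $\xi>0$. Given $A\in[0,1]^{D\times D}$, one can compute in polynomial time a partition of $D$ into $O_\xi(1)$ cells and a matrix $\hat A$, constant on each product of two cells, such that
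$$\Bigl|\sum_{u\in S,\,v\in T}(A_{uv}-\hat A_{uv})\Bigr|\le\xi|D|^2\qquad\text{for all }S,T\subseteq D.$$

**Lemma 8.** *For $D\subseteq V$, the following can be done in polynomial time.*

*(a) Given $x\le\chi(D)$, find $X\subseteq D$ of composition $x$ that maximizes $A(X)$ up to an additive $(|D|-|x|)^2/2$.*

*(b) Given at most $1/\eta$ vectors with sum at most $\chi(D)$, find disjoint sets $X_i\subseteq D$ with these compositions that maximize $\sum_iA(X_i)$ up to an additive $\eta^2|D|^2$.*

*Proof.* (a) Let $Y=D\setminus X$ and $\deg(v)=\sum_{u\in D\setminus\{v\}}A_{uv}$. Then
$$A(X)=A(D)-\sum_{v\in Y}\deg(v)+A(Y),\qquad 0\le A(Y)\le|Y|^2/2.$$
It therefore suffices to remove the required number of lowest-degree points of each type.

(b) Apply weak regularity with $\xi=\eta^3$ and split the cells by type. If $X$ and $X'$ take equally many points from each cell, then $|A(X)-A(X')|\le\eta^3|D|^2$. Enumerate how many points each $X_i$ takes from each cell. There are polynomially many choices. Realize each feasible choice arbitrarily and return the best. ∎

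**The dynamic program.** We process stages $s=1,\dots,n$. Besides the current position in this process, a state records:

- the number of containers opened so far;
- their vector sum, which must not exceed $\chi(V)$;
- for each shape in $W_s$, its *balance*, the number of pieces of that shape supplied minus the number requested.

Initially all these quantities are zero. In stage $s$, we visit the clusters $D\in\mathcal D$ of size $s$ in a fixed order. For each of them we make exactly one of the following two moves.

- **Keep.** Choose $z\in\mathcal Z$ and $x\le z$ with $x\le\chi(D)$. Open container $z$ and assign to it the piece $X$ given by Lemma 8(a). This move has length $\binom{|z|}2-2A(X)$.
- **Supply.** Choose an $s$-list with sum at most $\chi(D)$, and supply the pieces $X_i$ given by Lemma 8(b). This move has length $-2\sum_iA(X_i)$.

We then make any number of moves of a third kind.

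- **Request.** Open a container $z\in\mathcal Z$ with $|z|=s$, and request the shapes of an $s$-list with sum at most $z$. This move has length $\binom s2$.

We may advance to stage $s+1$ only if all shapes in $W_s\setminus W_{s+1}$ have balance zero. New shapes start at zero. A path is *accepting* if, after stage $n$, all balances are zero, the containers sum to $\chi(V)$, and their number lies in $\mathcal N$.

On an accepting path, supplied pieces can be matched to requests of the same shape. This gives a plan whose value is $A(V)$ plus the length of the path. The algorithm finds a shortest accepting path and applies Lemma 6. If there is none, it reports that no fair clustering exists.

**Runtime analysis.** A state consists of constantly many integers in $[-n,n]$ and has polynomially many moves. Every move advances the position or increases the container sum, so the state graph is acyclic. A shortest path can thus be found in polynomial time.

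### A.2 Approximation Guarantee

*Proof of Theorem 5.* Fix a fair $\mathcal F^*$. Take the plan with a container $\chi(F)$ for each $F\in\mathcal F^*$, whose pieces are the nonempty sets $X=F\cap D$ with $D\in\mathcal D$. By (3), its value is $\operatorname{cost}(\mathcal F^*)+2\operatorname{loss}(\mathcal D,\mathcal F^*)$. We turn it into an accepting path.

For $X=F\cap D$, let $M_X=\max(|F|,|D|)$ and $\omega_X=|X|(M_X-|X|)$. Counting ordered pairs gives
$$\sum_X\omega_X\le\sum_{X=F\cap D}|X|\bigl(|F|+|D|-2|X|\bigr)=2\operatorname{dist}(\mathcal D,\mathcal F^*).\tag{4}$$
Call $X$ *small* if $|X|<\eta M_X$, *large* if $|X|>(1-\eta)M_X$, and *medium* otherwise. If $X$ is large, every other piece of $F$ or $D$ is small. Each $F$ and each $D$ contains at most $1/\eta$ medium pieces. Modify the plan in four steps.

1. Delete every small piece $X$. The value increases by at most $|X|^2\le2\eta\,\omega_X$.
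2. Replace every large piece $X$ by the set of the same composition from Lemma 8(a). The increase is at most $(M_X-|X|)^2\le2\eta\,\omega_X$.
3. Shrink every medium piece $X$ to a shape, using Lemma 7. The increase is at most $2\eta^2|X|^2\le2\eta\,\omega_X$.
4. In each $D$ that has a medium piece $X$, replace all shrunken pieces by the sets from Lemma 8(b). Since $\omega_X\ge\eta(1-\eta)M_X^2\ge\eta|D|^2/2$, the increase is at most $2\eta^2|D|^2\le4\eta\,\omega_X$.

By (4), the total increase is at most $6\eta\sum_X\omega_X\le\delta\operatorname{dist}(\mathcal D,\mathcal F^*)$.

A shrunken piece of $F\cap D$ has size between $\eta M_X/2$ and $\min(|F|,|D|)$, so its shape lies in $W_{|F|}\cap W_{|D|}$. Now let each $D$ with a large piece $F\cap D$ make a Keep move with $z=\chi(F)$. Let every other $D$ supply its shrunken pieces, and let every $F$ without a large piece request the shapes of its shrunken pieces. These moves form an accepting path with the value of the modified plan. Lemma 6 completes the proof. ∎

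*Proof of Theorem 3.* Apply Theorem 5 with $\delta=\varepsilon$ and with both $A$ and $\mathcal D$ equal to the input clustering. Then the loss is zero, and the cost is the distance to $\mathcal D$. ∎

## B Approximating Fair Consensus and Correlation Clustering

Fix a rational $\varepsilon\in(0,1/200]$, and define
$$\Psi(\mathcal D,y)=\operatorname{loss}(\mathcal D,y)+\varepsilon^2\operatorname{neg}(\mathcal D).$$
For fixed $\mathcal D$, this is an affine function of $y$.

**Lemma 9 (Covering for consensus).** *Given a consensus instance and a metric $y$, one can find in polynomial time a clustering $\mathcal D$ with $\Psi(\mathcal D,y)\le(2/5+10\varepsilon)\operatorname{cost}(y)$.*

For correlation clustering we need additional constraints. Take $w\in V$, $X\subseteq V$, an integer $0\le k\le n$, and a choice $\pi(u,v)\in\{uv,uw,vw\}$ for each $(u,v)\in X^2$. The associated *counting inequality* is
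$$\sum_{(u,v)\in X^2}y_{\pi(u,v)}\ge(2k+1)\sum_{u\in X}y_{uw}-k(k+1).\tag{5}$$
Every clustering satisfies (5). Indeed, if $N$ points of $X$ lie in the cluster of $w$, then the left side is at least $N^2$, and $(N-k)(N-k-1)\ge0$.

**Lemma 10 (Covering for correlation clustering).** *Given a correlation instance and a metric $y$, one can find in polynomial time either a counting inequality violated by $y$, or a clustering $\mathcal D$ with $\Psi(\mathcal D,y)\le(5/6+4\varepsilon)\operatorname{cost}(y)$.*

*Proof of Theorems 1 and 2.* Let $\theta=2/5$ for consensus. For correlation clustering, let $\theta=5/6$ and $m=1$. Theorem 5 detects infeasibility, so assume that a fair optimum $\mathcal F^*$ exists. If $A$ is itself a fair clustering, return it. Otherwise $m\cdot\mathrm{OPT}$ is an integer between $1$ and $mn^2$.

For each possible value $\tau$ of $\mathrm{OPT}$, run the ellipsoid method on the off-diagonal entries of $y$, with the following separation procedure.

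1. If $y$ violates $0\le y\le1$, a metric inequality, or $\operatorname{cost}(y)\le\tau$, return the violated inequality.
2. Otherwise apply Lemma 9 or Lemma 10. If it gives a violated counting inequality, return that.
3. Otherwise record the clustering $\mathcal D$ that it gives, and return the inequality $\Psi(\mathcal D,\cdot)\ge(\theta+11\varepsilon)\tau$. The current $y$ violates it.

The procedure never accepts, and its inequalities have polynomially bounded encoding length. The ellipsoid method for rational polyhedra (Grötschel et al., 1988, Chapter 6) therefore declares emptiness after polynomially many calls. The returned inequalities have no common solution, since the same run is valid for the polyhedron that they define.

When $\tau=\mathrm{OPT}$, the clustering $\mathcal F^*$ satisfies all inequalities from steps 1 and 2. It must violate one from step 3, so some recorded $\mathcal D$ has
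$$\Psi(\mathcal D,\mathcal F^*)<(\theta+11\varepsilon)\,\mathrm{OPT}.$$
Apply Theorem 5 with $\delta=\varepsilon^2$ to every recorded clustering, and return the cheapest result $\mathcal F$. By (2),
$$\operatorname{cost}(\mathcal F)\le(1+\varepsilon^2)\,\mathrm{OPT}+(2+\varepsilon^2)\,\Psi(\mathcal D,\mathcal F^*)\le\bigl(1+2\theta+O(\varepsilon)\bigr)\,\mathrm{OPT}.$$
Rescaling $\varepsilon$ gives the factors $9/5+\varepsilon$ and $8/3+\varepsilon$. ∎

## C Covering a Fractional Clustering

### C.1 Details of the Algorithm

Both covering lemmas use one pivoting procedure, guided by a similarity matrix $f$. Let $p$ and $q$ be symmetric rational matrices with $q_{vv}=0$. We regard $p_{uv}$ as the charge for separating $u$ and $v$, and $q_{uv}$ as the charge for joining them. Charges may be negative. Put
$$\Delta(u,v,w)=p_{uv}\,|f_{uw}-f_{vw}|+q_{uv}\min(f_{uw},f_{vw}).$$

The *triangle sum* of a function at $(u,v,w)$ is its sum over the three cyclic shifts of $(u,v,w)$. The points need not be distinct. If all triangle sums of a function are nonpositive, then so is its sum over $R^3$ for every $R\subseteq V$.

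**Lemma 11.** *Let $y$ be metric, and suppose that $f_{uv}>0$ implies $\max(A_{uv},y_{uv})\ge\varepsilon/2$. In polynomial time one can find either a set $R$ with $\sum_{R^3}\Delta>0$, or a clustering $\mathcal D$ with*
$$\sum_{uv:\,\mathcal D_{uv}=0}p_{uv}+\sum_{uv:\,\mathcal D_{uv}=1}q_{uv}+\varepsilon^2\operatorname{neg}(\mathcal D)\le4\varepsilon\operatorname{cost}(y).\tag{6}$$

*Proof.* Define $p'=p-4\varepsilon\lambda$ and $q'=q+\varepsilon^2(1-A)-4\varepsilon\lambda$ entrywise, and let $\Delta'$ be the corresponding function. Then
$$(\Delta'-\Delta)(u,v,w)=\varepsilon^2(1-A_{uv})\min(f_{uw},f_{vw})-4\varepsilon\lambda_{uv}\max(f_{uw},f_{vw}).$$
We first show that every triangle sum of $\Delta'-\Delta$ is nonpositive. Number the three pairs so that $f_1\ge f_2\ge f_3$. Each minimum above is at most $f_2$ and each maximum is at least $f_2$. So it suffices to prove $\sum_i(1-A_i)\le(4/\varepsilon)\sum_i\lambda_i$ when $f_2>0$.

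In that case, (1) shows that $1-A_i$ and $1-y_i$ are both at most $2\lambda_i/\varepsilon$ for $i=1,2$. For the third pair,
$$1-A_3\le\lambda_3+(1-y_3)\le\lambda_3+(1-y_1)+(1-y_2).$$
Adding these bounds proves the required inequality.

The procedure starts with $R=V$. If $\sum_{R^3}\Delta>0$, it returns $R$. Otherwise $\sum_{R^3}\Delta'\le0$. For $w\in R$ and $r\in(0,1]$, consider the set $D=\{u\in R:f_{uw}\ge r\}$, which contains $w$. Charge it $p'_{uv}$ for each pair in $R$ with exactly one point in $D$, and $q'_{uv}$ for each pair inside $D$.

For uniformly random $w$ and $r$, the expected charge is $\frac1{2|R|}\sum_{R^3}\Delta'\le0$, since the terms with $u=v$ vanish. Hence one of the at most $|R|^2$ candidate sets has nonpositive charge. Make it a cluster, remove it from $R$, and repeat. Every pair is charged exactly once, and the nonpositivity of the total charge is (6). ∎

### C.2 Approximation Guarantee for Consensus Clustering

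Let $\beta=6/7$. For $t\in[0,1]$, define
$$\phi(t)=\min(1,t/\beta),\qquad P(t)=\phi(t)(2t-1),\qquad Q(t)=-\phi(t)\max\bigl(0,\tfrac{19}{21}-t\bigr).$$

**Claim 12.** *If $B$ is metric and $f=\phi(B)$, $p=P(B)$, $q=Q(B)$ entrywise, then every triangle sum of $\Delta$ is nonpositive.*

*Proof.* Let $a\ge c\ge e$ be the three entries of $B$, so $a+c-1\le e$. The triangle sum is $T_P+T_Q$, where
$$\begin{aligned}
T_P&=P(a)(\phi(c)-\phi(e))+P(c)(\phi(a)-\phi(e))+P(e)(\phi(a)-\phi(c)),\\
T_Q&=(Q(a)+Q(c))\phi(e)+Q(e)\phi(c).
\end{aligned}$$
If $e\ge\beta$, then $T_P=0$ and $T_Q\le0$. Otherwise, put $\bar a=\min(a,\beta)$ and $\bar c=\min(c,\beta)$. Using the identity $\bar c(\bar a-e)=\bar a(\bar c-e)+e(\bar a-\bar c)$ twice, we get
$$\beta^2T_P=2\bar a(\bar c-e)(a+c-1)+2e(\bar a-\bar c)(c+e-1)\le2e\bar c(\bar a-e)\le2e\bar c(\beta-e).$$
Since $\bar a\ge\bar c$ and $a+c\le1+e$,
$$\beta^2T_Q\le-e\bar c\bigl(\tfrac{19}7-a-c-e\bigr)\le-2e\bar c(\beta-e).$$
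Thus $T_P+T_Q\le0$. ∎

**Claim 13.** *For numbers $A,y\in[0,1]$, let $B=(3A+4y)/7$ and $\lambda=A+y-2Ay$. Then*
$$3Ay+2Ay(1-A)-2\lambda\le3P(B),\tag{7}$$
$$2Ay(1-A)-2\lambda\le3Q(B).\tag{8}$$

*Proof.* Consider (7) when $B\le\beta$. Seven times the right side minus seven times the left side equals
$$9(A-y)^2+\bigl(14A^2y+\tfrac72A+7y^2-21Ay\bigr).$$
The bracket is nonnegative by the AM–GM inequality.

When $B\ge\beta$, put $s=1-A$ and $x=1-y$, so $3s+4x\le1$. The left side of (7) is $3-3s-5x+5sx-2s^2(1-x)$, and the right side is $3-(18s+24x)/7$. The right side exceeds the left by at least $(3s+11x)/7-5sx$. This is nonnegative because
$$3s+11x\ge(3s+11x)(3s+4x)\ge45sx.$$

The left side of (8) equals $-2A(1-y)-2y(1-A)^2\le0$, which settles the case $B\ge19/21$. For smaller $B$ we have $3Q(B)\ge-\frac72B(\frac{19}{21}-B)$. After multiplying by $42$, it suffices to show
$$27A^2+48y^2+84A^2y+27A+8y\ge180Ay.$$
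This is the sum of three consequences of AM–GM:
$$27A^2+18y^2\ge44Ay,\qquad18A^2y+8y\ge24Ay,\qquad66A^2y+27A+30y^2\ge112Ay.\qquad∎$$

*Proof of Lemma 9.* The matrix $A$ is an average of clusterings, so it is metric, and so is $B=(3A+4y)/7$. Let
$$B'=\max\bigl(0,\,1-(1+\varepsilon)(1-B)\bigr)$$
entrywise. Scaling and truncating distances preserves the triangle inequality, so $B'$ is metric. Moreover $0\le B-B'\le\varepsilon(1-B)$, and $B'_{uv}>0$ implies $B_{uv}\ge\varepsilon/2$. By Claim 12, Lemma 11 with $f=\phi(B')$, $p=P(B')$ and $q=Q(B')$ returns a clustering $\mathcal D_0$ satisfying (6).

Next, every pair satisfies
$$P(B)\le p+12\varepsilon\lambda,\qquad Q(B)\le q+12\varepsilon\lambda.\tag{9}$$
For $B\le1/4$, this holds because $P$ and $Q$ are nonincreasing on $[0,1/4]$. For $B\ge1/4$, inequality (1) gives $\lambda\ge B(1-B)$, so $B-B'\le4\varepsilon\lambda$, and both functions are $3$-Lipschitz.

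Sum (7) over the pairs separated by $\mathcal D_0$ and (8) over the remaining pairs. With (9) and (6), this gives
$$3\Psi(\mathcal D_0,y)+2\sum_{uv}A_{uv}y_{uv}(1-A_{uv})\le(2+48\varepsilon)\operatorname{cost}(y).$$
A uniformly random input clustering separates $uv$ with probability $1-A_{uv}$. By (1),
$$\frac1m\sum_{i=1}^m\Psi(\mathcal D_i,y)\le\sum_{uv}A_{uv}y_{uv}(1-A_{uv})+\varepsilon^2\operatorname{cost}(y).$$
Together these yield $5\min_{0\le i\le m}\Psi(\mathcal D_i,y)\le(2+50\varepsilon)\operatorname{cost}(y)$. Return a clustering that attains the minimum. ∎

### C.3 Approximation Guarantee for Correlation Clustering

Let $\theta=5/6$. Call $uv$ *positive* if $A_{uv}=1$ and *negative* otherwise. In particular, $vv$ is positive. Put $\psi(t)=(2+t)/3$ and
$$f_{uv}=\begin{cases}\psi(y_{uv})&\text{if $uv$ is positive,}\\ \theta y_{uv}&\text{if $uv$ is negative and $y_{uv}\ge\varepsilon$,}\\ 0&\text{otherwise.}\end{cases}$$
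Set $p_{uv}=A_{uv}y_{uv}-\theta\lambda_{uv}$ and $q_{uv}=-\theta\lambda_{uv}$. Then
$$\Delta(u,v,w)=A_{uv}y_{uv}|f_{uw}-f_{vw}|-\theta\lambda_{uv}\max(f_{uw},f_{vw}).\tag{10}$$
Some triangle sums of $\Delta$ are positive. We offset them with
$$h(u,v,w)=A_{uw}A_{vw}\bigl(\min(y_{uv},y_{uw},y_{vw})-y_{uw}y_{vw}\bigr).$$

**Claim 14.** *If $y$ is metric, then every triangle sum $T$ of $\Delta+\theta h$ is nonpositive.*

*Proof.* We distinguish cases by the number of positive pairs.

**Case 1: at most one.** All three values of $h$ vanish. With no positive pair, every term of (10) is nonpositive. Otherwise, let the positive pair have $y$-value $a$ and the others $c,e$. Since $a\le\psi(a)$,
$$T\le\theta a(c+e)-\theta(c+e)\psi(a)\le0.$$

**Case 2: three.** Let $x_1\le x_2\le x_3$ be the values of $1-y$, so the values of $f$ are $1-x_i/3$. Put $S_1=x_1+x_2+x_3$ and $S_2=x_1x_2+x_2x_3+x_3x_1$. The first terms of (10) sum to at most $\frac23(x_3-x_1)$. The second terms sum to at most $-\theta(S_1-S_2/3)$. The triangle sum of $h$ is $2S_1-3x_3-S_2$. Hence
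$$T\le\tfrac23(x_3-x_1)+\theta(S_1-3x_3)\le(\tfrac23-\theta)(x_3-x_1)\le0.$$

**Case 3: two.** Let the positive pairs have $y$-values $a\ge c$, and let the negative pair have value $e$. Put $\sigma=a+c$ and $t=\min(c,e)$, so $t\ge\sigma-1$. The $f$-value of the negative pair is within $\varepsilon$ of $\theta e$. Thus $T\le T_0+2\varepsilon$, where
$$T_0=a|\psi(c)-\theta e|+c|\psi(a)-\theta e|-\theta\bigl[(1-a)\psi(c)+(1-c+e)\psi(a)\bigr]+\theta(t-ac).$$
It suffices to prove $T_0\le-1/100$.

Suppose first that $\theta e>\psi(c)$. Then $e>4/5$, $c<1/2$, and $a\le c+1-e<c+1/5$. Both absolute values are at most $1/6$, and $\sigma\le6/5$. Also $\theta e\,\psi(a)\ge4/9$ and $t-ac\le c(1-c)\le1/4$. Therefore
$$T_0\le\tfrac15-\tfrac49+\tfrac5{24}=-\tfrac{13}{360}.$$

Now suppose that $\theta e\le\psi(c)$. Expanding gives
$$T_0=\tfrac{17}{18}\sigma+\tfrac7{18}ac-\tfrac{10}9+\theta\bigl[t-e(\sigma+\psi(a))\bigr].$$
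Using $ac\le\sigma^2/4$, $e\ge t$ and $\psi(a)\ge(4+\sigma)/6$, we obtain
$$72\,T_0\le7\sigma^2+68\sigma-80+10t(2-7\sigma).$$
For $\sigma\le2/7$, the right side is at most $1+20-80+20=-39$. For $2/7\le\sigma\le1$, it is at most $-5$. For $\sigma\ge1$, the inequality $t\ge\sigma-1$ bounds it by
$$-63\sigma^2+158\sigma-100\le-\tfrac{59}{63}.$$
In each range, $T_0<-1/100$. ∎

*Proof of Lemma 10.* Apply Lemma 11 to these $f,p,q$. If it returns a clustering $\mathcal D$, then (6) states exactly that $\Psi(\mathcal D,y)\le(\theta+4\varepsilon)\operatorname{cost}(y)$.

Otherwise it returns $R$ with $\sum_{R^3}\Delta>0$, and Claim 14 gives $\sum_{R^3}h<0$. So we can find $w\in R$ such that, with $X=\{u\in R:A_{uw}=1\}$ and $s=\sum_{u\in X}y_{uw}$,
$$\sum_{(u,v)\in X^2}\min(y_{uv},y_{uw},y_{vw})<s^2.$$
Let $\pi(u,v)$ attain each minimum, and let $k=\lfloor s\rfloor$. Since $s^2\le(2k+1)s-k(k+1)$, the counting inequality (5) is violated. ∎

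## D Hardness for Many Overlapping Groups

An instance of *three-dimensional matching* consists of three disjoint sets $X,Y,Z$ of equal size and $M$ triples from $X\times Y\times Z$. Deciding whether some of the triples cover every element exactly once is NP-complete (Garey and Johnson, 1979). We may assume that every element occurs in a triple.

**Reduction.** Label the elements of each of the three sides by distinct strings of $O(\log M)$ bits. Let $L$ be a positive integer, chosen below. Create the following points:

- one *triple point* for each triple;
- for each element, as many *copies* as there are triples containing it, of which one is *real* and the others are *spare*;
- $ML$ *padding points*.

Each side has $M$ copies in total, so $n=M(L+4)$. The groups are:

1. the padding points;
2. the triple points, the $X$-copies, the $Y$-copies and the $Z$-copies, as four groups;
3. for each side and each bit position, the triple points whose element on that side has bit $1$, together with the copies on that side whose element has bit $0$;
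4. the real $X$-copies together with the spare $Y$-copies;
5. the real $Y$-copies together with the spare $Z$-copies.

There are $O(\log M)$ groups, and all but the first have exactly $M$ points. Hence a cluster satisfies the proportional rule if and only if, for some integer $t\ge1$, it has $tL$ padding points and $t$ points of every other group. Call $t$ its *order*.

The input clustering $\mathcal D$ has $M$ blocks of $L$ padding points each. All other points are singletons.

**Lemma 15.** *The points can be partitioned into fair clusters of order one if and only if a perfect matching exists.*

*Proof.* A cluster of order one contains one triple point and one copy from each side. It meets each group in item 3 exactly once if and only if these are copies of the triple's own elements. It meets the groups in items 4 and 5 exactly once each if and only if the three copies are all real or all spare.

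Given a partition into such clusters, the triples placed with real copies form a perfect matching. Conversely, given a perfect matching, assign the real copies to its triples and the spare copies to the other triples. Then add one padding block to each of the $M$ resulting sets. ∎

*Proof of Theorem 4.* If a perfect matching exists, the clustering just constructed has distance $M(4L+6)\le10ML$ from $\mathcal D$.

Otherwise, every fair clustering has a cluster of order $t\ge2$. Each of its $tL$ padding points is joined to at least $(t-1)L$ padding points from other blocks. Its distance from $\mathcal D$ is therefore at least $L^2$.

The two cases differ by a factor of at least $L/(10M)$. Since $n\le5ML$, this exceeds $n^{1-\varepsilon}$ whenever $L^\varepsilon>50M^2$. Taking $L=(51M^2)^{\lceil1/\varepsilon\rceil}$ gives a polynomial-time reduction with $O(\log n)$ groups.

Under ETH, there is a constant $c>0$ such that three-dimensional matching cannot be solved in time $2^{O(M^c)}$, because 3-SAT reduces to it in polynomial time. Take $L=2^{\lceil M^c\rceil}$. Then there are $O(\log\log n)$ groups, the gap condition holds for large $M$, and any time polynomial in $n$ is $2^{O(M^c)}$. This proves the second statement.

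For the upper bound, keep the fair clusters of the input and merge all other clusters into one set $U$. If $U$ is nonempty, it is fair, since $V$ and all kept clusters have the correct proportions. The distance is at most $|U|(|U|-1)/2$. In any fair clustering, every point of $U$ has a different cluster than in the input, so it belongs to a disagreeing pair. Hence $\mathrm{OPT}\ge|U|/2$, and the approximation factor is at most $n$. ∎
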